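\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\ox}{\bar x}
\newcommand{\h}{\hfill$\triangle$\medskip}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf OPEN SETS OF SOLUTIONS\\ TO THE GENERALIZED HERON PROBLEM}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small{\bf Abstract.} The generalized Heron problem minimizes the sum of the times needed to reach $n$ closed sets. We ask when it can have an open set of solutions, and we answer this in the plane for arbitrary closed targets and smooth, strictly convex dynamics. There are two elementary mechanisms: flat targets, as in Viviani's theorem, and parallel targets. We prove that everything else is algebraic: the remaining optimal paths belong to a single algebraic family of lines. We then characterize the dynamics for which such nonelementary solution sets exist. In the $\ell^p$ plane, $1<p<\infty$, they exist if and only if $p$ is rational. In the Euclidean plane we describe all of them locally. They require at least five targets, and for five targets the optimal paths form, up to similarity, an explicit one-parameter family.}

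\section{Introduction and Problem Formulation}

Let $F\subset\R^2$ be a compact convex set with the origin in its interior, called the {\em dynamics}, and let $\rho(v):=\inf\{t\ge0\mid v\in tF\}$ be its gauge. Given nonempty closed {\em targets} $\Omega_1,\ldots,\Omega_n$ and a closed constraint set $\Omega$, the {\em generalized Heron problem} of Mordukhovich, Nam and Salinas \cite{mns} is
\begin{equation}\label{heron}
\mbox{minimize }\;T(x):=\sum_{i=1}^nT_i(x)\;\mbox{ over }\;x\in\Omega,\qquad T_i(x):=\min_{w\in\Omega_i}\rho(w-x).
\end{equation}
The points $w$ attaining $T_i(x)$ are the {\em projections} of $x$ to $\Omega_i$. When $F$ is the unit disc, $T_i$ is the Euclidean distance to $\Omega_i$. When $\Omega$ is the whole space, \eqref{heron} is the generalized Fermat-Torricelli problem of \cite{mn}. Our {\em standing assumption} is that $F$ is strictly convex and has a $C^1$ boundary. The targets are only assumed to be closed.

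Example~3.5 of \cite{mns} takes a circle and its center as targets. It was designed to show that projections need not be unique, but it has a second feature: every point of the disc is optimal. This suggests the following question.
\begin{center}
{\em For which targets and dynamics does \eqref{heron} have an open set of solutions?}
\end{center}
A {\em plateau} is a nonempty connected open set, disjoint from the targets, on which $T$ is constant. The question reduces to the study of plateaus. Indeed, remove from the interior of the solution set the boundaries of the targets, which are nowhere dense. Each remaining component either lies in all the targets or is a plateau for those targets that do not contain it. The constraint plays no further role.

Two mechanisms produce plateaus at once. Distances to {\em flat} targets are affine, and they add up to a constant when the normals balance. This is Viviani's theorem for an equilateral triangle. Distances to two {\em parallel} curves add up to a constant between the curves, which may be arbitrary. This is what happens in the example above. Plateaus built from these two mechanisms will be called {\em elementary}; see Definition~\ref{def}. We show that there are others, and that they are rigid.

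\begin{itemize}
\item[(A)] On a nonelementary plateau, discard the elementary contributions. The lines joining a point to its remaining projections are then exactly the lines through that point of a fixed algebraic curve in the dual plane. Its degree $k$ satisfies $4\le k\le n$ (Theorem~\ref{alg}).
\item[(B)] A norm admits a nonelementary plateau if and only if its Hessian is an algebraic function on some open cone. There is a similar criterion for asymmetric gauges (Theorem~\ref{dyn}). The $\ell^p$ norm admits one exactly when $p$ is rational, and $p=a/b$ in lowest terms requires at least $ab$ targets (Corollary~\ref{lp}).
\item[(C)] Euclidean plateaus are described by polynomials in two variables with certain monomials missing (Theorem~\ref{euc}). The least number of targets in a nonelementary one is five, and we list all the configurations with five (Corollary~\ref{five}).
\end{itemize}
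The plateaus that we construct consist of {\em global} minimizers, and their targets are pairwise disjoint compact arcs.

Solution sets of such problems have been described for point targets by Martini, Swanepoel and Weiss \cite{msw}, and for convex targets by Jahn, Kupitz, Martini and Richter \cite{jkmr} and recently by Hieu and Cuong \cite{hc}. For convex targets the functions $T_i$ are convex, hence affine on any plateau, so the phenomena above do not occur. The converses and extensions of Viviani's theorem in \cite{ab,cl,zh} concern lines and hyperplanes. We know of no earlier study of plateaus for general nonconvex targets.

The method comes from web geometry. The identity $\sum\nabla T_i=0$ is an abelian relation among $n$ families of lines. For analytic data, the local form of (A) therefore follows from the converse of Abel's theorem due to Lie, Darboux and Griffiths; see \cite{gr} and \cite[Theorem~4.1.1]{pp}. Here the gradients are at first only continuous, so we give a direct proof. It uses traces and Hankel systems, as Weimann \cite{we} does in the holomorphic setting. In the opposite direction, the use of Abel's theorem to derive Euclidean length identities from algebraic curves is classical; see Humbert \cite{hu}. Such identities involve signed and possibly complex terms. To obtain sums of true minimal times in (B), we use an argument on real divisors of the type found in Scheiderer \cite{sc}.

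Section~2 relates plateaus to fields of lines. Section~3 proves (A) and Section~4 proves (B). Section~5 treats the Euclidean distance and gives explicit examples.

\section{Plateaus and Fields of Lines}

Under the standing assumption, $\rho$ is $C^1$ away from the origin, and $\nabla\rho$ maps $\partial F$ bijectively onto the boundary of the polar set $F^\circ$, which is also strictly convex. We have $\langle\nabla\rho(e),v\rangle\le\rho(v)$, with equality for $v=e$. For $\varepsilon=\pm1$ put $g_\varepsilon(s):=\rho(\varepsilon(1,s))$. Euler's identity gives
\begin{equation}\label{grad}
\nabla\rho\big(\varepsilon(1,s)\big)=\varepsilon\big(g_\varepsilon(s)-sg_\varepsilon'(s),\;g_\varepsilon'(s)\big).
\end{equation}

In the first proposition, the uniqueness argument is that of \cite[Proposition~3.4]{mns}. The argument for (ii) is familiar from the theory of Chebyshev sets.

\begin{Proposition}\label{rays}{\bf (projections on a plateau).} Let $U$ be a plateau.

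{\bf (i)} Every $x\in U$ has a unique projection $w_i(x)$ to $\Omega_i$. The field $e_i(x):=(w_i(x)-x)/T_i(x)\in\partial F$ is continuous on $U$, and $T_i$ is $C^1$ there with $\nabla T_i=-\nabla\rho(e_i)$.

{\bf (ii)} The field $e_i$ is constant on every segment of the line $L_i(x):=x+\R e_i(x)$ that contains $x$ and lies in $U$.
\end{Proposition}
{\bf Proof.} For any projections $w_1,\ldots,w_n$ of $x$, the function $\sum_i\rho(w_i-\cdot)$ majorizes $T$ and agrees with it at $x$. It thus has a local minimum at $x$, and $\sum_i\nabla\rho(w_i-x)=0$. Changing only $w_i$ shows that $\nabla\rho(w_i-x)$, and hence $w_i$, is uniquely determined. The map $w_i(\cdot)$ is locally bounded and has a closed graph, so it is continuous. The gradient formula now follows from
\[
\rho(w_i(x')-x')-\rho(w_i(x')-x)\le T_i(x')-T_i(x)\le\rho(w_i(x)-x')-\rho(w_i(x)-x).
\]

By Peano's theorem there is a curve $\gamma\colon[-\delta,\delta]\to U$ with $\gamma(0)=x$ and $\gamma'=e_i(\gamma)$. Since $(T_i\circ\gamma)'=-1$, we get
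\[
2\delta=T_i(\gamma(-\delta))-T_i(\gamma(\delta))\le\rho\big(\gamma(\delta)-\gamma(-\delta)\big)=\rho\Big(\int_{-\delta}^{\delta}e_i(\gamma)\Big)\le2\delta.
\]
Strict convexity forces $e_i(\gamma)$ to be constant. Hence, on a segment as in (ii), the set where $e_i=e_i(x)$ is both open and closed. \h

\begin{Definition}\label{def}{\bf (regular points and elementary plateaus).} {\rm A point of a plateau $U$ is {\em regular} if there are a convex open neighborhood $V\subset U$ of it and a partition of $\{1,\ldots,n\}$ into {\em groups} such that:

(a) for every $x\in V$, we have $L_i(x)=L_j(x)$ exactly when $i$ and $j$ are in the same group;

(b) for every group $G$, the sum $T_G:=\sum_{i\in G}T_i$ is either affine on $V$ or affine on no nonempty open subset of $V$.

\noindent In the second case of (b), the group and its line are called {\em active}. The plateau is {\em elementary} if no regular point has an active group.}
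\end{Definition}

The regular points form an open dense subset of $U$. To see this, remove the boundaries of the closed sets $\{L_i=L_j\}$ and the boundaries of the open sets on which the various partial sums are locally affine.

In the Euclidean case the gradients in a group are $\pm z$ for one unit field $z$. If the group is inactive, then either $z$ is constant or the two signs occur equally often. These are the flat and the parallel mechanisms of Section~1.

The next result is a converse to Proposition~\ref{rays}.

\begin{Proposition}\label{real}{\bf (realization by global minimizers).} Let $e_1,\ldots,e_n$ be $\partial F$-valued fields near $\ox$ whose directions $e_i/|e_i|$ are $C^1$. Suppose that each $e_i$ is constant along its own lines $x+\R e_i(x)$ and that $\sum_i\nabla\rho(e_i)=0$. Then there are pairwise disjoint compact arcs $\Omega_i$ for which a neighborhood of $\ox$ is a plateau with the fields $e_i$ and consists of global minimizers of $T$ on $\R^2$.
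\end{Proposition}
{\bf Proof.} Choose coordinates in which $e_i$ has a finite slope $\sigma$. Then $\partial_1\sigma+\sigma\partial_2\sigma=0$. For smooth $g$, the field $(g(\sigma)-\sigma g'(\sigma),g'(\sigma))$ has curl $g''(\sigma)(\partial_1\sigma+\sigma\partial_2\sigma)=0$. Approximating $g_\varepsilon$ in $C^1$ and using \eqref{grad}, we see that $\nabla\rho(e_i)$ is a gradient. On a closed disc $D$ of small radius $r$ about $\ox$ we thus have $C^1$ functions $\psi_i$ with $\nabla\psi_i=-\nabla\rho(e_i)$ and $\psi_i(\ox)=0$. Within $D$ they satisfy
\[
\sum_i\psi_i=0,\qquad\psi_i(x)-\psi_i(w)\le\rho(w-x),\qquad\psi_i(x+\tau e_i(x))=\psi_i(x)-\tau.
\]

Choose distinct numbers $\delta_i>0$ so small that $\delta:=\sum_i\delta_i<\min\{\rho(v)\mid|v|\ge r/2\}$. The points $\ox+\delta_ie_i(\ox)$ are distinct and lie at distance less than $r/2$ from $\ox$. Let $\Omega_i$ be a compact arc of the level curve $\{\psi_i=-\delta_i\}$ having the $i$th of these points in its relative interior. Take the arcs short enough to be disjoint and to stay within $r/2$ of $\ox$. Then $T_i\ge\psi_i+\delta_i$ on $D$. Equality holds for $x$ near $\ox$, because $x+(\psi_i(x)+\delta_i)e_i(x)\in\Omega_i$. Thus $T\ge\delta$ on $D$, with equality near $\ox$, while $T>\delta$ outside $D$. \h

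\section{Algebraicity of Plateaus}

A compact segment in a plateau is {\em transversal} if it is not parallel to $L_i(x)$ for any $i$ and any of its points $x$. Given such a segment, choose affine coordinates in which it is $\{0\}\times\bar J$, where $J$ is an open interval. We label the nonvertical line $x_2=sx_1+t$ by the point $(s,t)$ of the dual plane. Let $s_i(t)$ be the slope of $L_i(0,t)$, and write $\nabla T_i(0,t)=(a_i(t),b_i(t))$.

The function $b_i$ is only known to be continuous, so we work with its weak derivative
\[
\mu_i(f):=-\int_Jb_if'\,dt.
\]
Here $f$ is a {\em test function}, by which we mean a Lipschitz function with compact support in $J$.

\begin{Lemma}\label{mom}{\bf (polynomial moments).} The slopes $s_i$ are Lipschitz, and
\begin{equation}\label{ab}
\int_Ja_if'\,dt=\mu_i(s_if)
\end{equation}
for every test function $f$. Moreover, there are real polynomials $M_m(t)$, with $M_0=M_1=M_2=0$ and $\deg M_m\le m-3$ for $m\ge3$, such that
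\begin{equation}\label{moments}
\sum_{i=1}^n\mu_i(s_i^mf)=\int_JM_mf\,dt\qquad\mbox{for all }m\ge0\mbox{ and all test functions }f.
\end{equation}
\end{Lemma}
{\bf Proof.} Choose $\delta>0$ so that all the segments $\{(\xi,t+\xi s_i(t))\mid|\xi|\le\delta\}$, $t\in\bar J$, lie in the plateau. For fixed $i$ they are pairwise disjoint by Proposition~\ref{rays}(ii). Hence $|s_i(t)-s_i(t')|\le|t-t'|/\delta$, and $t\mapsto t+\xi s_i(t)$ is increasing and bi-Lipschitz when $|\xi|<\delta$.

Let $\varepsilon$ be the sign of the first coordinate of $e_i$ on the transversal segment. By \eqref{grad}, the function $a_i+s_ib_i=-\varepsilon g_\varepsilon(s_i)$ is Lipschitz, with derivative $b_is_i'$ almost everywhere. Therefore $\int a_if'=-\int b_is_i'f-\int s_ib_if'$, which is \eqref{ab}. Since $\sum a_i=\sum b_i=0$, we obtain \eqref{moments} for $m=0,1$.

Now take $\psi\in C_c^\infty(J)$. We have $\partial_1T=0$, and $\nabla T_i$ is constant along the lines $L_i$. For small $\xi$, a change of variables gives
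\[
0=\sum_i\int\psi(y)\,\partial_1T_i(\xi,y)\,dy=\sum_i\int a_i\,\psi(t+\xi s_i)\,(1+\xi s_i')\,dt.
\]
The last expression is smooth in $\xi$, with derivative $\sum_i\int a_i\,\partial_t[s_i\psi(t+\xi s_i)]\,dt$. For $m\ge2$, differentiate $m-2$ more times, put $\xi=0$, and apply \eqref{ab}:
\[
0=\sum_i\int a_i\big(s_i^{m-1}\psi^{(m-2)}\big)'\,dt=\sum_i\mu_i\big(s_i^m\psi^{(m-2)}\big).
\]
Thus the distribution $\psi\mapsto\sum_i\mu_i(s_i^m\psi)$ has zero derivative of order $m-2$. It vanishes if $m=2$ and is a polynomial of degree at most $m-3$ otherwise. Mollification extends \eqref{moments} to all test functions. \h

\begin{Theorem}\label{alg}{\bf (nonelementary plateaus are algebraic).} Let $U$ be a nonelementary plateau. There is a reduced real algebraic curve $\mathcal C$ in the dual projective plane, of degree $k$ with $4\le k\le n$, such that the following hold at every regular point $\ox\in U$.

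{\bf (i)} There are exactly $k$ active lines at $\ox$, and they are all the lines of $\mathcal C$, real or complex, that pass through $\ox$.

{\bf (ii)} Choose affine coordinates in which $\ox=0$ and no $L_i(\ox)$ is vertical. Then $\mathcal C$ is given by a real polynomial $P(s,t)=s^k+\cdots$ of total degree $k$. There is a real polynomial $Q(s,t)$ of total degree at most $k-4$ such that
\begin{equation}\label{res}
\frac{d}{dt}\,\partial_2T_G(0,t)=\frac{Q}{P_s}\big(\sigma_G(t),t\big)
\end{equation}
for small $t$ and every active group $G$. Here $\sigma_G(t)$ is the slope of the line of $G$ at $(0,t)$, and it is a nonconstant analytic function.
\end{Theorem}
{\bf Proof.} {\em Step 1: regularity.} Fix a transversal segment and a regular point $\ox=(0,t_0)$ with $t_0\in J$. On a small interval $J_0$ about $t_0$, the groups have distinct Lipschitz slopes $\sigma_G$. Let $\sum_m\ell_{G,m}(t)s^m$ be the Lagrange polynomial equal to $1$ at $\sigma_G(t)$ and to $0$ at the other slopes. Its coefficients are Lipschitz. For $f$ supported in $J_0$, apply \eqref{moments} to $\ell_{G,m}f$ and sum over $m$. This gives
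\[
\sum_{i\in G}\mu_i(f)=\int\lambda_Gf\,dt,\qquad\lambda_G:=\sum_m\ell_{G,m}M_m.
\]
Together with \eqref{ab}, it shows that $\nabla T_G(0,t)$ is $C^1$ on $J_0$, with derivative $\lambda_G\cdot(-\sigma_G,1)$. The gradient $\nabla T_G$ is constant along the lines of $G$, and the lines issuing from any subinterval sweep out an open set. So $\lambda_G\equiv0$ if $G$ is inactive, while $\lambda_G$ vanishes on no interval if $G$ is active. Numbering the active groups from $1$ to $k$, we have
\begin{equation}\label{prony}
M_m=\sum_{j=1}^k\lambda_j\sigma_j^m\quad\mbox{on }J_0,\qquad m\ge0.
\end{equation}

{\em Step 2: the polynomials.} Put
\[
P(s,t):=\prod_{j=1}^k(s-\sigma_j(t))=\sum_{l=0}^kc_l(t)s^{k-l},\qquad c_0=1.
\]
If $k=0$, then $P=1$ and all the $M_m$ vanish. Suppose $k\ge1$. By \eqref{prony} we have $\sum_lc_lM_{m+k-l}=0$ for all $m\ge0$, and
\[
\det(M_{l+m})_{0\le l,m<k}=\prod_j\lambda_j\prod_{j<l}(\sigma_j-\sigma_l)^2\not\equiv0.
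\]
Hence $k$ is the rank of the infinite matrix $(M_{l+m})$ over $\R(t)$, and by Cramer's rule the $c_l$ are rational functions determined by the $M_m$. In particular, $k$ and $P$ are the same for all regular points inside the segment.

Let $K$ be the finite extension of $\C(t)$ generated by the $\sigma_j$. Inverting the Vandermonde matrix in \eqref{prony} gives
\[
\lambda_j\sigma_j^m=\sum_{l=0}^{k-1}v_{jl}M_{m+l}
\]
with $v_{jl}\in K$ independent of $m$. In particular, $\lambda_j$ is a nonzero element of $K$. Let $\nu$ be the order of vanishing at any place of $K$. The degree bound of Lemma~\ref{mom} yields $m\,\nu(\sigma_j)\ge m\min\{0,\nu(t)\}-O(1)$ as $m\to\infty$, so $\nu(\sigma_j)\ge\min\{0,\nu(t)\}$. Thus $c_l$ has no finite poles and has a pole of order at most $l$ at infinity. This proves that $P$ is a polynomial of total degree $k$.

Next put $Q:=P\sum_j\lambda_j/(s-\sigma_j)$, a nonzero polynomial in $s$. For large $s$ it equals $P\sum_mM_ms^{-m-1}$. Its coefficient of $s^r$ is therefore $\sum_{l+m=k-1-r}c_lM_m$, a polynomial in $t$ of degree at most $k-4-r$. Hence $k\ge4$ and $\deg Q\le k-4$. Setting $s=\sigma_j$ gives \eqref{res}. Each $\sigma_j$ is analytic, being a simple root of $P$. It is nonconstant, since otherwise the gradients in its group would be constant.

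{\em Step 3: independence of the point.} The active lines at points near $\ox$ are the lines $(\sigma_j(t),t)$ with $t$ near $t_0$. Since $P$ is monic in $s$ and $P(\cdot,t_0)$ has simple roots, $P$ is squarefree and each of its irreducible factors vanishes on one of these arcs. The projective curve $\mathcal C(\ox)$ defined by $P$ is thus the Zariski closure of the set of active lines near $\ox$; it is empty if $k=0$. In particular, it does not depend on the segment or on the coordinates. It does not contain the line $x_1=0$, because $P$ contains the monomial $s^k$. So its lines through $\ox$ are exactly the active ones.

Let $x,x'$ be regular points of an open disc contained in $U$. Choose a regular point $x''$ of the disc lying on none of the lines $L_i(x)$, $L_i(x')$. By Proposition~\ref{rays}(ii), the segments $[x,x'']$ and $[x',x'']$ are transversal, even after a slight extension. Step~2 gives $\mathcal C(x)=\mathcal C(x'')=\mathcal C(x')$. Since $U$ is connected and the regular points are dense, the curve is the same at all of them. It is nonempty because $U$ is nonelementary. \h

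\section{Dynamics That Admit Nonelementary Plateaus}

Formula \eqref{res} restricts the dynamics as well as the targets. For integers $\alpha,\beta\ge0$ put
\[
\Phi(v):=\alpha\rho(v)-\beta\rho(-v),\qquad h(s):=\Phi(1,s),\qquad u(s):=\big(h(s)-sh'(s),\,h'(s)\big).
\]
Suppose that a group $G$ has slope $\sigma$, and that $\alpha$ of its fields point to the right and $\beta$ to the left. Then \eqref{grad} gives
\begin{equation}\label{group}
\nabla T_G=-u(\sigma).
\end{equation}
We say that $\Phi$ has an {\em algebraic Hessian} on an open cone if it is real analytic there and its second derivatives are algebraic functions, not all zero. The {\em degree} of the Hessian is the degree over $\C(v_1,v_2)$ of the field generated by these derivatives. These notions do not depend on the linear coordinates. For $v_1>0$ and $s=v_2/v_1$ we have
\[
\nabla^2\Phi(v)=\frac{h''(s)}{v_1}\begin{pmatrix}s^2&-s\\-s&1\end{pmatrix},
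\]
so the condition means that $h''$ is a nonzero algebraic function of $s$, of the same degree.

To construct plateaus we need an algebraic family all of whose lines through some point are real and have prescribed approximate directions. The following lemma supplies it; compare \cite[Section~2]{sc}.

\begin{Lemma}\label{zeros}{\bf (functions with all zeros on a real arc).} Let $X$ be a compact connected Riemann surface with an antiholomorphic involution $\iota$. Let $I$ be an open arc of fixed points, and let $E\ne0$ be an $\iota$-invariant effective divisor disjoint from $I$. Then there is a meromorphic function on $X$, real on $I$, whose polar divisor is a positive multiple of $E$ and whose zeros are all simple and lie in $I$.
\end{Lemma}
{\bf Proof.} It suffices to find distinct points of $I$ whose sum is linearly equivalent to a positive multiple of $E$. The corresponding function has an $\iota$-invariant divisor, so a constant multiple of it is real on $I$. This is immediate if the genus $\mathfrak g$ of $X$ is zero.

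Let $\mathfrak g\ge1$ and $d:=\mathfrak g\deg E$. The $\iota$-invariant divisor classes of degree zero form a compact Lie group $\Gamma$ of real dimension $\mathfrak g$. Consider the map
\[
\mathcal A\colon I^d\to\Gamma,\qquad\mathcal A(y_1,\ldots,y_d):=[y_1+\cdots+y_d-\mathfrak gE].
\]
A basis of holomorphic differentials remains linearly independent on $I$, and $d\ge\mathfrak g$. Hence the open set $O$ on which $\mathcal A$ is a submersion is nonempty. Fix $\xi$ in the open set $\mathcal A(O)$. By compactness there is $N\ge3$ with $N\xi$ so close to zero that $\xi-N\xi\in\mathcal A(O)$. Therefore
\[
Z:=\big\{(y^1,\ldots,y^N)\in O^N\;\big|\;\mathcal A(y^1)+\cdots+\mathcal A(y^N)=0\big\}
\]
is a nonempty manifold. Any two of the $Nd$ coordinates can be varied freely on $Z$, since a block containing neither of them can compensate. The subset of $Z$ where two given coordinates agree is thus closed and nowhere dense. Some point of $Z$ has distinct coordinates, and their sum is equivalent to $N\mathfrak gE$. \h

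\begin{Theorem}\label{dyn}{\bf (characterization of the dynamics).} The following are equivalent.

{\bf (i)} Some finite family of closed targets has a nonelementary plateau.

{\bf (ii)} Some finite family of pairwise disjoint compact arcs has a nonelementary plateau consisting of global minimizers of $T$.

{\bf (iii)} For some integers $\alpha,\beta\ge0$, the function $\alpha\rho(v)-\beta\rho(-v)$ has an algebraic Hessian on some open cone.

\noindent If {\rm(i)} holds with $n$ targets, then {\rm(iii)} holds with a Hessian of degree at most $n$. If $F=-F$, then {\rm(iii)} says that the norm $\rho$ itself has an algebraic Hessian on some open cone.
\end{Theorem}
{\bf Proof.} Clearly (ii) implies (i), and the last assertion holds because $\Phi=(\alpha-\beta)\rho$ for a norm.

Assume (i), and take an active group with slope $\sigma(t)$ as in Theorem~\ref{alg}(ii). On an interval where $\sigma'=-P_t/P_s\ne0$, the inverse function $t(s)$ is analytic and is algebraic of degree at most $k\le n$. By \eqref{res} and \eqref{group}, the function $-h'(\sigma(t))$ has derivative $Q/P_s\not\equiv0$. So $h$ is analytic on the corresponding interval, and
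\begin{equation}\label{hess}
h''(s)=\frac{Q}{P_t}\big(s,t(s)\big)\not\equiv0.
\end{equation}
This proves (iii) and the bound on the degree.

Assume (iii). Choose coordinates and an interval $I$ on which $h''$ is analytic, algebraic and nowhere zero. Let $X$ be the compact Riemann surface with function field $\C(s,h'')$. Since $h''$ is real on $I$, complex conjugation induces an antiholomorphic involution of $X$. We identify $I$ with an arc of fixed points on which $s$ is a coordinate. Put $\omega:=h''\,ds$, and let $E$ be the polar divisor of $\omega$ plus twice the polar divisor of $s$. Let $t$ be the function given by Lemma~\ref{zeros}, and let $k$ be the number of its zeros.

For $x=(x_1,x_2)\in\R^2$ consider the meromorphic function
\[
f_x:=t+x_1s-x_2.
\]
It has the same polar divisor as $t$, so it has $k$ zeros. For small $x$, the real implicit function theorem shows that all of them are simple and lie in $I$. Denote them by $\sigma_1(x),\ldots,\sigma_k(x)$. With $f_x':=df_x/ds$ we have
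\[
\nabla\sigma_j=\frac{(-\sigma_j,1)}{f_x'(\sigma_j)}.
\]
In particular, $\sigma_j$ is constant along its own lines of slope $\sigma_j$. By the choice of $E$, the differentials $s^l\omega/f_x$ with $l=0,1,2$ have poles only at the zeros of $f_x$. The residue theorem gives
\[
\sum_{j=1}^k\frac{\sigma_j^l\,h''(\sigma_j)}{f_x'(\sigma_j)}=0,\qquad l=0,1,2.
\]
Since $u'(s)=h''(s)(-s,1)$, these three identities say that $\sum_ju(\sigma_j(x))$ is a constant vector $c$.

For each $j$, take $\alpha$ copies of the $\partial F$-valued field of slope $\sigma_j$ pointing to the right and $\beta$ copies of the one pointing to the left. The values of $\nabla\rho$ on all these fields add up to $c$. For a large integer $N$, the point $-c/(2N)$ is interior to $F^\circ$. It is therefore the midpoint of a chord, whose ends are $\nabla\rho(e')$ and $\nabla\rho(e'')$ for some $e',e''\in\partial F$. Adding $N$ copies of each of the constant fields $e',e''$ makes the total zero, and Proposition~\ref{real} applies.

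At a regular point of the resulting plateau, the $\alpha+\beta$ fields of slope $\sigma_1$ form a group. It is active by \eqref{group}, because $u'\ne0$ and $\nabla\sigma_1\ne0$. This proves (ii). \h

\begin{Corollary}\label{lp}{\bf ($\ell^p$ dynamics).} Let $\rho(v)=(|v_1|^p+|v_2|^p)^{1/p}$ with $1<p<\infty$. Nonelementary plateaus exist if and only if $p$ is rational. If $p=a/b$ in lowest terms, each of them requires at least $ab$ targets.
\end{Corollary}
{\bf Proof.} By symmetry it suffices to consider cones in the open first quadrant. There $g_1''(s)$ is a nonzero multiple of
\[
f(s):=s^{p-2}(1+s^p)^{1/p-2},
\]
which is algebraic when $p$ is rational. For any $p$, analytic continuation around $s=0$ multiplies $s^p$ by $e^{2\pi\ii p}$. Continuation around a zero of $1+s^p$ multiplies $f$ by $e^{2\pi\ii/p}$. So on $0<s<1$ the branches of $f$ include
\[
\chi'\chi\,s^{p-2}(1+\chi s^p)^{1/p-2}=\chi'\chi\,s^{p-2}\big(1+(1/p-2)\chi s^p+\cdots\big),
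\]
where $\chi$ is any power of $e^{2\pi\ii p}$ and $\chi'$ is any power of $e^{2\pi\ii/p}$. The two displayed terms determine $\chi$ and $\chi'$. Thus $f$ has infinitely many branches if $p$ is irrational, and at least $ab$ branches if $p=a/b$. Now apply Theorem~\ref{dyn}. \h

\section{The Euclidean Distance and Examples}

We begin with a lower bound that holds for every norm satisfying the standing assumption.

\begin{Proposition}\label{four}{\bf (four targets do not suffice for norms).} If $F=-F$ and $n\le4$, then every plateau is elementary.
\end{Proposition}
{\bf Proof.} Otherwise Theorem~\ref{alg} gives $n=k=4$, so the four lines at a regular point are distinct. The vectors $u_i:=\nabla\rho(e_i)\in\partial F^\circ$ then add up to zero and satisfy $u_i\ne\pm u_j$ for $i\ne j$. Put $v:=u_1+u_2\ne0$. Each of the four distinct points $y\in\{u_1,u_2,-u_3,-u_4\}$ satisfies $y\in\partial F^\circ$ and $y-v\in\partial F^\circ$. This is impossible, since a strictly convex curve has at most two chords of a given direction and length. \h

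Now let $F$ be the unit disc. Write $\zeta=x_1+\ii x_2$, and regard the gradients $z_i:=\nabla T_i=-e_i$ as unimodular complex numbers. The quantity $\eta=\zeta-\bar\zeta z^2$ is constant along every line with unit direction $z$. For polynomials in $(z,\eta)$, give the monomial $z^a\eta^l$ the {\em weight} $a+2l$. The {\em weighted degree} of a polynomial is the largest weight that occurs in it.

\begin{Theorem}\label{euc}{\bf (description of Euclidean plateaus).}

{\bf (i)} Near a regular point of a plateau, delete pairs of identically opposite gradients for as long as possible, and let $z_1,\ldots,z_N$ be those that remain. There is a polynomial $H(z,\eta)$ of weighted degree $N$, with no monomial of weight $N-1$, such that
\begin{equation}\label{H}
H(z,\zeta-\bar\zeta z^2)=c(\bar\zeta)\prod_{j=1}^N\big(z-z_j(\zeta)\big)
\end{equation}
near that point, where $c$ is a nonzero polynomial.

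{\bf (ii)} Conversely, let $H$ have weighted degree $N\ge1$ and no monomial of weight $N-1$. Suppose that $H(z,\zeta-\bar\zeta z^2)$ has $N$ simple unimodular roots for all $\zeta$ near $\zeta_0$. Then these roots are the gradients of the distances to $N$ disjoint compact arcs, and all points near $\zeta_0$ globally minimize the sum of these distances.
\end{Theorem}
{\bf Proof.} Let $H=\sum H_{al}z^a\eta^l$ have weighted degree $N$. The coefficients of $z^N$ and $z^{N-1}$ in $H(z,\zeta-\bar\zeta z^2)$ are
\begin{equation}\label{coef}
\sum_{a+2l=N}H_{al}(-\bar\zeta)^l\qquad\mbox{and}\qquad\sum_{a+2l=N-1}H_{al}(-\bar\zeta)^l.
\end{equation}
Under the assumptions of (ii), the roots therefore add up to zero. They are real analytic in $\zeta$, and each is constant along its own lines because $\eta$ is. So (ii) follows from Proposition~\ref{real}.

For (i) it suffices to obtain \eqref{H} with $H$ of weighted degree $N$. The absence of weight $N-1$ then follows from \eqref{coef} and $\sum z_j=0$. A translation adds $\zeta_0-\bar\zeta_0z^2$ to $\eta$, and a rotation multiplies $z$ and $\eta$ by the same constant. Both preserve the weighted degree, so we may use orthonormal coordinates as in Theorem~\ref{alg}(ii).

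What remains of an inactive group consists of constant gradients $z_j$. Each of them contributes the factor $z-z_j$ to $H$. What remains of an active group $G$ consists of $m_G=|\alpha-\beta|\ge1$ copies of one gradient $z_G$. For this group $h''=(\alpha-\beta)(1+s^2)^{-3/2}$. Hence \eqref{group} and \eqref{hess} give, along the arc $(\sigma_G(t),t)$,
\[
m_Gz_G=-(\alpha-\beta)\frac{1+\ii s}{\sqrt{1+s^2}}=R,\qquad R:=-(1+\ii s)(1+s^2)\frac{Q}{P_t}.
\]

Let $\mathcal C'$ be an irreducible component of $\mathcal C$, of degree $k'$. It contains the arcs of exactly $k'$ active groups. The function $R$ is rational on $\mathcal C'$, and the identity $R^2=m_G^2(1+\ii s)/(1-\ii s)$ extends from each of these arcs to all of $\mathcal C'$. So these groups have a common value $m_G=m$, and
\[
z:=R/m,\qquad\eta:=\ii t(1+z^2)
\]
are rational functions on $\mathcal C'$. Since $z^2-1=\ii s(1+z^2)$, both $s$ and $t$ can be recovered from them. They thus map $\mathcal C'$ birationally onto a curve $H'(z,\eta)=0$, with $H'$ irreducible, and
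\begin{equation}\label{inc}
\eta-\zeta+\bar\zeta z^2=\ii(1+z^2)(t+sx_1-x_2).
\end{equation}

Temporarily allow $x_1,x_2$ to be complex, so that $\zeta$ and $\bar\zeta$ become independent parameters. For generic values, $\zeta$ is a regular value of the nonconstant function $\eta+\bar\zeta z^2$ on $H'=0$, and its fiber avoids any prescribed finite set. By \eqref{coef}, the number of points in this fiber is the weighted degree of $H'$. By \eqref{inc}, it is also the number $k'$ of lines of $\mathcal C'$ through a generic point. So $H'$ has weighted degree $k'$.

For real $x$ near the regular point, the $k'$ distinct numbers $z_G(\zeta)$ belonging to $\mathcal C'$ are roots of $H'(z,\zeta-\bar\zeta z^2)$, again by \eqref{inc}. This polynomial is therefore its coefficient of $z^{k'}$ times $\prod_G(z-z_G)$. Multiplying the polynomials $(H')^m$ over all components, together with the factors for the constant gradients, gives \eqref{H}. \h

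\begin{Corollary}\label{five}{\bf (all nonelementary plateaus with five targets).} Suppose that five closed sets in the Euclidean plane have a nonelementary plateau. Near each regular point, after a similarity, the gradients of the five distances are the roots $z$ of
\begin{equation}\label{quintic}
\bar\zeta z^5-(\zeta+B)z^3+(\bar\zeta+\bar B)z^2-\zeta=0
\end{equation}
for some constant $B$ with $|B|=1$. Every such $B$ occurs. In particular, five is the least number of targets that can have a nonelementary Euclidean plateau.
\end{Corollary}
{\bf Proof.} There are at least four active groups, so no pair is deleted in Theorem~\ref{euc}(i), and $N=5$. The monomials $z^4,z^2\eta,\eta^2$ are absent from $H$. Since $\sum1/z_j=\sum\bar z_j=0$, the coefficient $\sum_lH_{1l}\zeta^l$ of $z$ in \eqref{H} also vanishes. So $z,z\eta,z\eta^2$ are absent too, and the left-hand side of \eqref{H} has the form
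\[
(B_5-A\bar\zeta)z^5+(A\zeta+B_3)z^3+(B_2-A'\bar\zeta)z^2+(A'\zeta+B_0).
\]
The coefficients $w_l$ of a quintic with unimodular roots satisfy $w_{5-l}=\kappa\bar w_l$ with $|\kappa|=1$. Here $\kappa=(A'\zeta+B_0)/(\bar B_5-\bar A\zeta)$ is holomorphic and unimodular on an open set, hence constant. Multiplying $H$ by a constant, we make $\kappa=-1$. Then $A'=\bar A$, $B_0=-\bar B_5$ and $B_2=-\bar B_3$.

The roots are not all constant, so $A\ne0$, and a translation makes $B_5=0$. A rotation by an angle $\tau$, followed by multiplication of the polynomial by $e^{-5\ii\tau/2}$, preserves its form and replaces $A$ by $Ae^{3\ii\tau/2}$. After division by $|A|$ we may thus assume $A=1$, which gives \eqref{quintic} with $B=B_3$. If $B=0$, the polynomial is $(z^3+1)(\bar\zeta z^2-\zeta)$ and has a pair of opposite roots, which was excluded. A dilation now makes $|B|=1$.

Conversely, at $\zeta=-B$ equation \eqref{quintic} reads $z^5=B/\bar B$. Its roots are simple and unimodular, and no two are opposite. These properties persist for nearby $\zeta$, because the set of roots is invariant under $z\mapsto1/\bar z$. Theorem~\ref{euc}(ii) gives a plateau whose groups are singletons. It is nonelementary, since the product $\zeta/\bar\zeta$ of the roots is constant on no open set. The last assertion follows from Proposition~\ref{four}. \h

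\begin{Example}{\bf (a Viviani theorem for five curved arcs).} {\rm For $B=1$ and $z=e^{\ii\theta}$, equation \eqref{quintic} becomes
\[
2\cos\frac{3\theta}2\,(x_1\sin\theta-x_2\cos\theta)=\sin\frac\theta2.
\]
At $x=(-1,0)$ its roots are $2\pi j/5$, $j=0,\ldots,4$. Near these values it is equivalent to
\[
-x_1\sin\theta+x_2\cos\theta=q'(\theta),\qquad q(\theta):=\frac16\ln\left|\frac{2\cos\theta-1}{1+\cos\theta}\right|.
\]
If $\theta_j(x)$ denotes the $j$th root, then $x_1\cos\theta_j+x_2\sin\theta_j-q(\theta_j)$ has gradient $e^{\ii\theta_j}$. The targets of Proposition~\ref{real} are short arcs of level curves of these five functions, namely
\[
\theta\mapsto\big(q(\theta)+c_j+\ii q'(\theta)\big)e^{\ii\theta},\qquad\theta\mbox{ near }2\pi j/5,
\]
where $c_j$ is slightly smaller than $-\cos(2\pi j/5)-q(2\pi j/5)$. None of the arcs is straight and no two are parallel. Nevertheless, the sum of the distances to them is constant, and globally minimal, on a neighborhood of $(-1,0)$.}
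\end{Example}

\begin{Example}{\bf (four targets with asymmetric dynamics).} {\rm For $B=\ii$, equation \eqref{quintic} has the constant root $-1$. Near $\zeta=-\ii$ the other four roots $z_1,\ldots,z_4$ thus add up to $1$. Take $\rho(v)=|v|+v_1/4$, so that $F$ is an ellipse with a focus at the origin. Let $e_j\in\partial F$ have the direction $-z_j$. Then $\sum_j\nabla\rho(e_j)=\sum_j(-z_j+1/4)=0$. The four lines are distinct and their directions are not all constant, so Proposition~\ref{real} gives a nonelementary plateau with four targets. Hence the bound $k\ge4$ in Theorem~\ref{alg} is attained with $n=4$, and the symmetry assumption in Proposition~\ref{four} is needed.}
\end{Example}

We finish with two comments on the hypotheses.

\begin{Remark}{\bf (higher dimensions and nonsmooth dynamics).} {\rm

{\bf (i)} Algebraicity is special to the plane. Let $\psi(x_1,x_2)$ be the signed distance to an arbitrary smooth arc, near an interior point of the arc. In $\R^3$ the three functions $\psi\cos(2\pi j/3)+x_3\sin(2\pi j/3)$, $j=0,1,2$, have pairwise nonparallel unit gradients and add up to zero. The second paragraph of the proof of Proposition~\ref{real} works in any dimension. It produces three surfaces with an open set of global minimizers, and these surfaces depend on an arbitrary smooth curve.

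{\bf (ii)} Our results do not cover polygonal dynamics, such as the diamond and the square used in \cite[Section~5]{mns}. For these, projections on a plateau need not be unique, so the lines $L_i(x)$ are not defined.}
\end{Remark}

\end{document}
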